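\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{protocol}{Protocol}

\newcommand{\z}{\mathbf{z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oblot}{$\mathcal{OBLOT}$}
\newcommand{\fsync}{\textsc{Fsync}}
\newcommand{\ssync}{\textsc{Ssync}}
\newcommand{\async}{\textsc{Async}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Approximate Shape Preservation in Swarms of Oblivious Robots\\ with Limited Visibility and a Known Size Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

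\begin{document}
\maketitle

\begin{abstract}
In the \emph{near-gathering} problem, a swarm of oblivious, disoriented robots with limited visibility must contract until all robots see each other. To be useful for pattern formation, the contraction must not create symmetries. Gerlach et al.~\cite{GGHHK} achieve this for synchronous, error-free swarms that have a convex boundary and no holes.

We show that, up to any prescribed error, the robots can keep their \emph{entire shape}. Suppose that robots in the plane know an upper bound $N$ on their number and have viewing range $2+\eps$. From every configuration with a connected unit disc graph, they can contract to a near-gathering that, when enlarged again, matches the initial position of every robot up to $\eps$.

Our first protocol is fully synchronous. It needs a number of rounds polynomial in $N/\eps$ and tolerates inverse polynomial errors. Without errors it is invertible, so it also preserves symmetries exactly. Our second protocol works under unbounded asynchrony with non-rigid moves, with exponential bounds on the number of moves and on the precision. As a consequence, $n\ge4$ error-free semi-synchronous robots with non-rigid moves can form a scaled copy of any $n$-point pattern from every connected configuration that is $\eps$-far from being symmetric. The margin $\eps$ cannot be dropped.
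\end{abstract}

\section{Introduction}\label{sec:intro}

A robot in a large swarm usually sees only a tiny part of it. Many tasks, such as electing a leader or assigning robots to the positions of a pattern, depend on the geometry of the whole. The standard remedy is to contract the swarm until everybody sees everybody. For robots without memory this has a price. Their positions are the only record of the initial configuration, and a contraction overwrites that record. We ask how much of it can survive.

\paragraph{Near-Gathering in the \oblot{} Model.}
We consider $n$ deterministic point robots in the plane in the \oblot{} model~\cite{FPS}. They are \emph{oblivious} (nothing is remembered between activations) and \emph{anonymous}, and they run the same protocol. They are \emph{disoriented}: they share a unit of length, but their coordinate systems may be rotated and reflected arbitrarily at each activation. An activated robot takes a snapshot of the robots within its \emph{viewing range} (\textsc{Look}), calculates a target (\textsc{Compute}) and heads for it (\textsc{Move}). Initially the swarm is \emph{connected}, meaning that its unit disc graph is connected. A \emph{near-gathering} is a configuration of diameter at most $1$.

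\paragraph{Symmetries and Shapes in Near-Gathering.}
With unlimited visibility and common chirality, the patterns that a swarm can form are determined by its rotational symmetry~\cite{SY,YS}. Under limited visibility, Yamauchi and Yamashita~\cite{YY} showed that robots \emph{with memory} can near-gather while remembering where they came from, and can then form a scaled copy of the pattern. They also showed that oblivious robots with non-rigid moves cannot always form the pattern. Hahn, Harbig and Kling~\cite{HHK} form large patterns without memory if the swarm starts in a near-gathering. They ask whether a near-gathering can be reached without gaining symmetry.

Gerlach, von der Gracht, Hahn, Harbig and Kling~\cite{GGHHK} approach this question through dynamical systems. They observe that a synchronous protocol with an invertible evolution function cannot create symmetries. They give an invertible averaging protocol, which may disconnect the swarm. They also give a near-gathering protocol with viewing range $2+\sqrt2$ that preserves symmetries if the swarm has a convex boundary and no holes.

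Invertibility means that the initial configuration remains encoded in the current one, but the encoding may be fragile. A conspicuous asymmetry can fade exponentially over time, until a minute error erases it. Moreover, under asynchrony or non-rigid moves there is no evolution function to invert. Both problems disappear if the near-gathering simply \emph{looks like} the initial swarm. We identify the plane with $\C$.

\begin{definition}[$\eps$-Copy]\label{def:copy}
A configuration $\z'\in\C^n$ is an \emph{$\eps$-copy} of $\z\in\C^n$ if there are $\alpha\in\C\setminus\{0\}$ and $p\in\C$ such that $|(z_i'-p)/\alpha-z_i|\le\eps$ for all $i$.
\end{definition}

The error is measured at the original size, and it is the same for all robots, however extended the swarm is. Contracting to an $\eps$-copy seems to need exactly what the robots lack. They do not know a common center to move towards, and they cannot remember the angles they are supposed to keep.

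\paragraph{Our Contribution.}
We show that such a contraction is nevertheless possible from every connected configuration. Our protocols depend on $\eps\in(0,1]$ and on an upper bound $N\ge2$ on $n$. In pattern formation such a bound is part of the input, and the averaging protocol of~\cite{GGHHK} uses $n$ as well. Schedulers and errors are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:sync}
For all $N$ and $\eps$ there are an explicit \fsync{} protocol with viewing range $2+\eps$ and a tolerance $\eta\ge(\eps/N)^{O(1)}$ with the following property. Let $\z^0$ be any connected configuration of at most $N$ robots. Let moves be rigid, up to adversarial sensing and movement errors of at most $\eta$ in every round. Then there is a round $T\le(N/\eps)^{O(1)}$ such that $\diam\z^T\le1/2$ and all of $\z^0,\dots,\z^T$ are $\eps$-copies of $\z^0$.

In the absence of errors, the evolution function is a bijection and every $\z^t$ has exactly the symmetries of $\z^0$. Furthermore, all robots then recognize the first near-gathering in the same round.
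\end{theorem}

Thus each robot ends up seeing a miniature of the initial swarm, with itself in the right place. As a by-product, the second part removes the convexity and no-holes assumptions of~\cite{GGHHK} when $N$ is known. Our second result gives up efficiency and dispenses with all synchrony.

\begin{theorem}\label{thm:async}
For all $N$ and $\eps$ there are an explicit protocol with viewing range $2+\eps$ and a tolerance $\eta\ge\exp(-(N/\eps)^{O(1)})$ with the following property. Let $\z^0$ be any connected configuration of at most $N$ robots. Consider any \async{} execution with non-rigid moves, sensing errors of at most $\eta$, and directions of movement that are off by at most $45^\circ$. Then the configuration is an $\eps$-copy of $\z^0$ at all times, and after finitely many moves the swarm rests forever in a near-gathering.
\end{theorem}

Call a configuration \emph{asymmetric} if no permutation of the robots other than the identity preserves all distances. Call it \emph{$\eps$-asymmetric} if it stays asymmetric whenever each robot is displaced by at most $\eps$. Every asymmetric configuration is $\eps$-asymmetric for some $\eps>0$. The next statement shows that any prescribed margin of asymmetry overcomes the obstacle found in~\cite{YY}.

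\begin{corollary}\label{cor:pattern}
For every $\eps$ and every set $P$ of $n\ge4$ points there is a protocol for $n$ error-free robots with viewing range $2+\eps$ that forms a similar copy of $P$ from every connected, $\eps$-asymmetric configuration, in \ssync{} with non-rigid moves.
\end{corollary}

The error in the shape, the dependence of the tolerance on $N$, and the margin of asymmetry are all unavoidable.

\begin{proposition}\label{prop:limits}
Fix any viewing range $V$ and let $n$ be sufficiently large.
\begin{enumerate}[label=(\alph*),nosep]
\item No \fsync{} protocol near-gathers all connected configurations of $n$ robots through $0$-copies.
\item No \fsync{} protocol near-gathers all of them under sensing errors of $\pi V^2/n$.
\item Let $n$ be even and let $P$ be an asymmetric, non-collinear set of $n$ points. No protocol forms a similar copy of $P$ from all connected asymmetric configurations in \ssync{} with non-rigid moves.
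\end{enumerate}
\end{proposition}

In particular, for fixed $\eps$ the $O(\log N)$ bits of sensor precision in Theorem~\ref{thm:sync} are optimal up to a constant factor.

Both protocols rest on one idea. We mark a fine grid of triangle shapes and surround it by \emph{funnels} that widen as the triangle gets smaller. Nearby robots resist any motion that takes their triangle out of its funnel. The funnel can be read off the snapshot, so it serves as a memory of the triangle's shape. Scaling down the whole swarm moves every triangle deeper into its funnel, so the resisting forces can never jam. The difficulty is that an arbitrary initial configuration has triangles on or outside the funnel walls. One of them may fall into a funnel and thereby push another one out, which may in turn push out a third. Most of our analysis serves to stop such chain reactions.

\paragraph{Outline.}
Section~\ref{sec:related} covers further related work. Section~\ref{sec:prelim} defines the funnels and gives a sufficient condition for shape preservation. Sections~\ref{sec:counting} and~\ref{sec:friction} prove Theorems~\ref{thm:sync} and~\ref{thm:async}, and Section~\ref{sec:conclusion} discusses what remains open. The appendices prove the sufficient condition, Corollary~\ref{cor:pattern} and Proposition~\ref{prop:limits}.

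\section{Further Related Work}\label{sec:related}

Convergence under limited visibility goes back to Ando et al.~\cite{AOSY}. Collision-free near-gathering was solved in~\cite{PPV} for asynchronous robots that agree on one axis, and in~\cite{CHJKKM} for disoriented semi-synchronous robots. The latter protocols need only $O(\Delta^2)$ epochs for initial diameter $\Delta$ and no bound on $n$, but they control neither shape nor symmetry. The equivariant viewpoint of~\cite{GGHHK} is developed further in~\cite{GG}. For pattern formation without chirality under unlimited visibility, see~\cite{CDN}.

Kirkpatrick et al.~\cite{KKNPS} solve convergence under bounded asynchrony. They also prove that under unbounded asynchrony no error-tolerant protocol converges while keeping all initial visibility edges. This is consistent with Theorem~\ref{thm:async}, where the swarm size is bounded and the viewing range exceeds the connectivity range. Positions are used as a substitute for memory in the TuringMobile~\cite{DFSV} and in the drawing formations of~\cite{HHK}. These need a prepared group of robots or an initial near-gathering, respectively.

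In control theory, formations are rescaled using distances~\cite{GJC}, bearings~\cite{ZZ} or complex Laplacians~\cite{LWHF}. There, each agent is given target values for specific neighbors. To our knowledge, no earlier protocol contracts an unknown shape with anonymous, memoryless agents of limited visibility.

Several of our ingredients are classical. We describe triangles by Kendall's shape sphere~\cite{Ken}. Barrier potentials that protect edges appear in~\cite{JE}. Charging outdated gradients against the progress of a descent is standard for bounded delays~\cite{BT}. The step from invertibility to exact symmetry preservation is taken from~\cite{GGHHK}.

\section{Preliminaries \& Notation}\label{sec:prelim}

\paragraph{Basic Notions \& Notation.}
A configuration is a vector $\z=(z_1,\dots,z_n)\in\C^n\equiv\mathbb R^{2n}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and the real inner product, $\nabla_i$ for the gradient with respect to $z_i$, and $x_+=\max\{x,0\}$. A \emph{symmetry} of $\z$ is an isometry $\varphi$ of the plane together with a permutation $\tau$ such that $\varphi(z_i)=z_{\tau(i)}$ for all $i$. Throughout, we set
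\[
R:=\lceil100N/\eps\rceil,\qquad\text{so that}\quad R\ge200,\quad N\le R/100,\quad 1/R\le\eps/200 .
\]

\paragraph{Schedulers \& Errors.}
In \fsync{} all robots perform one cycle per round. In \ssync{} an adversary picks the robots that do so. In \async{} the adversary times all phases, so a robot may be seen while moving and may act on an arbitrarily old snapshot. Every robot completes infinitely many cycles, and finitely many in bounded time. \emph{Rigid} moves reach their target. \emph{Non-rigid} moves may be stopped after a distance $\delta>0$ that is unknown to the robots.

A snapshot lists one point per visible robot. Under a \emph{sensing error} $\eta$, the adversary displaces each point other than the observer by at most $\eta$. Under a \emph{movement error} $\eta$, it displaces the endpoint of each move by at most $\eta$. Note that in an $\eps$-copy, robots that started more than $2\eps$ apart cannot coincide.

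\subsection{Characterizing Shapes via Probes}

For $(u,v)\in\C^2\setminus\{0\}$, define a point $\theta=(\theta_1,\theta_2,\theta_3)$ of the unit sphere by
\begin{equation}\label{eq:theta}
\theta_1=\frac{|u|^2-|v|^2}{|u|^2+|v|^2},\qquad
\theta_2+\mathrm i\theta_3=\frac{2v\bar u}{|u|^2+|v|^2}.
\qquad\text{For $u\ne0$ this gives}\quad\frac vu=\frac{\theta_2+\mathrm i\theta_3}{1+\theta_1}.
\end{equation}
So $\theta$ describes the shape of the triangle with legs $u$ and $v$.

\begin{definition}[Probes]\label{def:probes}
Each probe $a$ consists of two or three robots and has a value $g_a(\z)\ge0$.
\begin{itemize}
\item For every unordered pair $\{i,j\}$ there is a \emph{pair probe}. With $u=z_j-z_i$, its value is
\[ |u|^2/4+R^2\bigl(|u|-1-\tfrac2R\bigr)_+^2 . \]
\item For every ordered triple $(i,j,k)$ of distinct robots and every $m\in\{1,2,3\}$ there is a \emph{triple probe}. With $u=z_j-z_i$ and $v=z_k-z_i$, its value is
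\[ R^2\bigl(|u|-1-\tfrac3R\bigr)_+^2+R^2\bigl(|v|-1-\tfrac3R\bigr)_+^2+R^4\bigl(|u|^2+|v|^2\bigr)\sin^2\bigl(\pi R^{14}\theta_m\bigr), \]
where the last term is $0$ for $u=v=0$.
\end{itemize}
We write $a\ni i$ if robot $i$ belongs to $a$. The number of probes is $K\le4N^3$, so $4K+2\le R^3$.
\end{definition}

For a triple probe, the region $\{g_a<1\}$ is the union of the funnels. They surround the shapes with $R^{14}\theta_m\in\Z$.

\begin{lemma}\label{lem:probes}
There is a number $B$ with $R\le B=O(R^{32})$ such that the following holds for every probe $a$.
\begin{enumerate}[label=(\alph*),nosep]
\item The value $g_a$ is invariant under all isometries of the plane.
\item If $g_a\le1$, the robots of $a$ have pairwise distances at most $2+8/R<2+\eps$.
\item The gradient $\nabla g_a$ exists and is $B$-Lipschitz, and $\|\nabla g_a\|\le B$ wherever $g_a\le1$.
\item For every $p\in\C$ we have $\sum_i\langle z_i-p,\nabla_ig_a\rangle\ge2g_a$.
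\end{enumerate}
\end{lemma}
\begin{proof}
Rotations and translations fix $\theta$. Reflections only change the sign of $\theta_3$, and $\sin^2$ is even. This gives (a). If $g_a\le1$, then $|u|,|v|\le1+4/R$, which gives (b).

For (c), each term $(\cdot)_+^2$ is the squared distance to a disc and has an $O(1)$-Lipschitz gradient. The oscillating term is homogeneous of degree $2$ in $(u,v)$ and smooth away from the origin. Its gradient therefore extends continuously to the origin. Its second derivatives are homogeneous of degree $0$, hence bounded by their maximum $O(R^{4+28})$ on the unit sphere. Finally, a nonnegative function $g$ with a $B$-Lipschitz gradient satisfies $\|\nabla g\|^2\le2Bg$.

For (d), scaling $\z$ about $p$ by a factor $s\ge1$ multiplies each term of $g_a$ by at least $s^2$. Differentiate at $s=1$.
\end{proof}

\begin{remark}\label{rem:local}
Our protocols use terms $f(g_a)$ and $f(g_a)\nabla g_a$, where $f$ vanishes on $[1,\infty)$. If $|f|\le f_0$ and $f$ is $f_1$-Lipschitz, then by (c) the second term is bounded by $f_0B$ and is $(f_1B^2+f_0B)$-Lipschitz. By (b), both terms vanish if $a$ contains two robots that do not see each other. By (a), robot $i$ can thus evaluate $\sum_{a\ni i}f(g_a)$ and $\sum_{a\ni i}f(g_a)\nabla_ig_a$ from its snapshot, in its own coordinates. Under a sensing error $\eta$, it obtains their exact values at a configuration within distance $\sqrt N\eta$ of the true one.
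\end{remark}

\subsection{Preserving Shapes via Rare Escapes}

Fix a connected initial configuration $\z^0$ with $\diam\z^0>1/2$. The following tree is used only in the analysis. Choose a maximal set of robots with pairwise initial distances at least $1/R$, and call them \emph{anchors}. Every robot starts within $1/R$ of an anchor. Hence there are at least two anchors, and they have a spanning tree whose edges have initial lengths in $[1/R,1+2/R]$. We call these the \emph{main edges}. Attaching every other robot to an anchor within distance $1/R$ yields a spanning tree of the swarm, the \emph{skeleton}.

\begin{definition}[Intact Configuration, Escape]
A configuration is \emph{intact} if its diameter is at least $1/4$ and all skeleton edges have length at most $1+3/R$. Along a continuous path $\z(t)$, an \emph{escape} of a probe $a$ is a time interval $[s,t]$ with $g_a(\z(s))\le1/2$ and $g_a(\z(t))\ge1$.
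\end{definition}

\begin{lemma}\label{lem:view}
In an intact configuration of diameter greater than $1$, the set of robots visible to any robot (including itself) has diameter greater than $1$.
\end{lemma}
\begin{proof}
This is clear if the robot sees the whole swarm. Otherwise, follow the skeleton from the robot to an invisible one. The predecessor of the first invisible robot is at distance more than $2+\eps-(1+3/R)>1$ from the observer.
\end{proof}

A triangle cannot change its shape noticeably without leaving many funnels. This leads to our sufficient condition, which is proved in Appendix~\ref{app:condition}.

\begin{theorem}\label{thm:condition}
Let $\z(t)$, $t\in[0,T]$, be a continuous path of intact configurations with $\z(0)=\z^0$. If no probe has more than $R^3$ pairwise disjoint escapes, then every $\z(t)$ is an $R^{-3}$-copy, and hence an $\eps$-copy, of $\z^0$.
\end{theorem}

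\section{Protocol 1: Preserving Shapes via Counting}\label{sec:counting}

The first protocol descends along a smoothed count of the probes outside their funnels. Let $S(x)=\sin^2(\pi x/2)$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Set
\[
\zeta=\frac1{20BR^2},\qquad\gamma=\frac\zeta{R^2},\qquad L=\frac{10R^3B^2}{\zeta^4},\qquad h=\frac\gamma{6L^2R^4},\qquad\eta=\frac{h^2}R .
\]
All these numbers and their inverses are $R^{O(1)}$. Define the \emph{energy}
\begin{equation}\label{eq:energy}
E(\z)=\sum_aW_a(\z)+\gamma\sum_{i<j}S\Bigl(\frac{|z_i-z_j|}2\Bigr),
\qquad W_a=S\Bigl(1+\frac{g_a-1}{\zeta^2}\Bigr).
\end{equation}
Thus $W_a=0$ for $g_a\le1-\zeta^2$ and $W_a=1$ for $g_a\ge1$. The second term of $E$ lies in $[0,\zeta]$. On its own it would generate a weighted \textsc{Go-To-The-Average} protocol like that of~\cite{GGHHK}.

\begin{protocol}[Counting]
In every round, robot $i$ moves by $-h\nabla_iE(\z)$.
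\end{protocol}

By Remark~\ref{rem:local}, and since $S(x/2)$ is constant for $x\ge2$, the protocol is executable with viewing range $2+\eps$. Moreover, $\nabla E$ is bounded by $L$ and is $L$-Lipschitz.

The analysis distinguishes two regimes. While $E$ stays near one integer, too little energy is released to pay for an escape. Between two integers, $E$ is so steep that the swarm crosses the gap almost without moving. Since $E$ passes only $K+1$ integers, escapes are rare.

Let $\bar\z$ be the configuration with all robots at the centroid of $\z$, and put
\[
I(\z)=\|\z-\bar\z\|,\qquad\Gamma(\z)=\langle\z-\bar\z,\nabla E(\z)\rangle .
\]
Call $\z$ \emph{regular} if it is intact and $I(\z)\le R^2$.

\begin{lemma}\label{lem:gradient}
At every regular configuration,
\begin{enumerate}[label=(\alph*),nosep]
\item $R^2\|\nabla E\|\ge\Gamma\ge\gamma/R^2$;
\item $\|\nabla W_a\|\le BR^2\|\nabla E\|$ for every probe $a$;
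\item if $\dist(E,\Z)\ge2\zeta$, then $\|\nabla E\|\ge20B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first inequality in (a) is Cauchy--Schwarz. Write $\nabla W_a=\lambda_a\nabla g_a$, where $\lambda_a=\zeta^{-2}S'(1+(g_a-1)/\zeta^2)\ge0$. If $\lambda_a\ne0$, then $1/2\le g_a\le1$. By Lemma~\ref{lem:probes}(d), $W_a$ therefore contributes at least $\lambda_a$ to $\Gamma$. In the second term of~\eqref{eq:energy}, a pair at distance $x\le2$ contributes $\gamma\frac{\pi x}4\sin\frac{\pi x}2\ge0$, and more distant pairs contribute $0$.

As $\z$ is intact, some skeleton edge has a length $x\in[1/(4N),1.1]$. Its contribution is at least $\gamma x^2/2\ge\gamma/R^2$. This proves (a). It also shows
\[
\sum_a\lambda_a\le\Gamma\le R^2\|\nabla E\|,
\]
which gives (b) by Lemma~\ref{lem:probes}(c).

For (c), note that $S'=\pi\sqrt{S(1-S)}\ge\dist(S,\Z)$. If $\dist(E,\Z)\ge2\zeta$, then
\[
\zeta\le\dist\Bigl(\sum_aW_a,\Z\Bigr)\le\sum_a\dist(W_a,\Z)\le\zeta^2\sum_a\lambda_a\le\zeta^2R^2\|\nabla E\| .
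\]
Hence $\|\nabla E\|\ge1/(\zeta R^2)=20B$.
\end{proof}

Now consider an execution with errors, and assume $\diam\z^0>1/2$. By Remark~\ref{rem:local},
\[
\z^{k+1}=\z^k-h\nabla E(\z^k)+\mathbf e^k,\qquad\|\mathbf e^k\|\le\sqrt N\,(hL\sqrt N+1)\,\eta\le h^2 .
\]
Interpolate linearly between rounds to obtain a path $\z(t)$. Let $t^*$ be the supremum of the times up to which this path is regular. The configuration $\z^0$ satisfies all inequalities of regularity strictly, since $I(\z^0)\le N^{3/2}<R^2$. So $t^*>0$.

\begin{lemma}\label{lem:descent}
At all non-integer times $t<t^*$ we have
\[
\frac{d}{dt}I^2\le-\frac{h\gamma}{R^2}\qquad\text{and}\qquad-\frac{d}{dt}E\ge\frac13\|\nabla E\|\,\|\dot\z\|>0 .
\]
\end{lemma}
\begin{proof}
We have $\|\dot\z\|\le hL+h^2\le2hL$. With Lemma~\ref{lem:gradient}(a) at $\z(t)$, this yields
\[
\|\dot\z+h\nabla E(\z(t))\|\le hL\cdot2hL+h^2\le3h^2L^2=\frac{h\gamma}{2R^4}\le\frac{h\Gamma}{2R^2}\le\frac h2\|\nabla E\| .
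\]
Since $I\le R^2$, we get $\frac d{dt}I^2=2\langle\z-\bar\z,\dot\z\rangle\le-2h\Gamma+h\Gamma\le-h\gamma/R^2$. We also get $-\frac d{dt}E\ge\frac h2\|\nabla E\|^2$ and $0<\|\dot\z\|\le\frac{3h}2\|\nabla E\|$, which together give the second claim.
\end{proof}

In particular, $t^*\le R^6/(h\gamma)$.

\begin{lemma}\label{lem:rare}
During $[0,t^*]$, no probe has more than $2K+2$ pairwise disjoint escapes.
\end{lemma}
\begin{proof}
The energy lies in $[0,K+\zeta]$ and decreases strictly. Cut $[0,t^*]$ at the times at which $E=k\pm2\zeta$ for some $k\in\{0,\dots,K\}$. There are at most $2K+2$ cuts. We show that no resulting piece contains an escape, so that every escape contains a cut. The pieces are of two kinds.

\textbf{$E$ stays within $2\zeta$ of one integer.}
By Lemmas~\ref{lem:gradient}(b) and~\ref{lem:descent}, $|\frac d{dt}W_a|\le-3BR^2\frac d{dt}E$. So $W_a$ changes by at most $3BR^2\cdot4\zeta=3/5$. An escape would change it from $0$ to $1$.

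\textbf{$E$ stays at distance at least $2\zeta$ from $\Z$.}
Then $E$ drops by less than $1$. By Lemmas~\ref{lem:gradient}(c) and~\ref{lem:descent}, this piece of the path has length at most $3/(20B)$. By Lemma~\ref{lem:probes}(c), raising $g_a$ from $1/2$ to $1$ requires length at least $1/(2B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
\textbf{Shape.}
If $\diam\z^0\le1/2$, take $T=0$. Otherwise, Lemma~\ref{lem:rare} and Theorem~\ref{thm:condition} show that $\z(t)$ is an $R^{-3}$-copy of $\z^0$ for all $t\le t^*$.

\textbf{Contraction.}
Let $\alpha$ be the factor of this copy at time $t^*$. Since $I$ is a translation-invariant seminorm that decreases along the path,
\[
I(\z^0)\ge I(\z(t^*))\ge|\alpha|\bigl(I(\z^0)-\sqrt NR^{-3}\bigr).
\]
As $I(\z^0)\ge\diam(\z^0)/\sqrt2>1/3$, we get $|\alpha|\le1+R^{-2}$. At time $t^*$, every skeleton edge thus has length at most $(1+R^{-2})(1+2/R+2R^{-3})<1+3/R$. We also have $I<R^2$. By the maximality of $t^*$, the remaining condition must be tight, that is, $\diam\z(t^*)=1/4$. For $T=\lfloor t^*\rfloor\le R^{O(1)}$ we obtain $\diam\z^T\le1/4+4hL\le1/2$.

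\textbf{Error-free robots.}
The evolution function is $F(\z)=\z-h\nabla E(\z)$. Since $hL<1$, Banach's fixed point theorem shows that $\z=\z'+h\nabla E(\z)$ has a unique solution for every $\z'$. So $F$ is a bijection. We now argue as in~\cite{GGHHK}. Let $M$ be an isometry of the plane combined with a relabeling of the robots. Then $E$ is invariant under $M$, so $F$ commutes with $M$. By injectivity, $M\z=\z$ holds if and only if $MF(\z)=F(\z)$. (For transpositions, this says that distinct positions stay distinct.) Finally, by Lemma~\ref{lem:view}, up to round $T$ a robot's view has diameter at most $1$ exactly if the swarm does.
\end{proof}

\section{Protocol 2: Preserving Shapes via Friction}\label{sec:friction}

Lemma~\ref{lem:descent} needs all robots to move. An asynchronous adversary can freeze the robots with large gradients. It can then let the others trade the energy of one probe for that of another at almost no loss. The second protocol is built to prevent this.

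\paragraph{Overview.}
We make two changes. First, a robot moves only if its net force is at least a fixed fraction of the total force acting on it, as in dry friction. Second, the force of a wall now grows over many orders of magnitude, which we call \emph{levels}. Friction ensures that a move decreases an entire family of potentials, one for each level (Section~\ref{ssec:potentials}). Each potential essentially counts the probes above its level. If none of these counts can grow, no probe can climb through all levels (Section~\ref{ssec:noescape}). It remains to check that friction never stops the swarm prematurely (Section~\ref{ssec:progress}).

\paragraph{Definition of the Protocol.}
The symbols $L$, $h$ and $\eta$ take new values in this section. Set
\begin{gather*}
\kappa=R^{-7},\qquad\beta=\frac\kappa{2BR^3},\qquad\sigma=e^{-R^3/\beta},\qquad c=\tfrac12\beta\kappa\,e^{-R^3-1},\\
L=\frac{3R^3B^2}{\sigma^2},\qquad h=\frac c{2NL},\qquad\eta=\frac\kappa{10NL}.
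\end{gather*}
Then $\ln(1/h)$ and $\ln(1/\eta)$ are $R^{O(1)}$. The \emph{force} of a probe is $y_a=y(g_a)$, where
\[
y(g)=\begin{cases}1/(1-g)&\text{if }0\le g\le1-\sigma,\\(1-g)/\sigma^2&\text{if }1-\sigma\le g\le1,\\0&\text{if }g\ge1.\end{cases}
\]
This function is bounded by $1/\sigma$ and is $\sigma^{-2}$-Lipschitz. For a robot $i$, put
\[
G_i=\sum_{a\ni i}y_a\nabla_ig_a,\qquad Y_i=1+\sum_{a\ni i}y_a .
\]

\begin{protocol}[Friction]
Robot $i$ computes $G_i$ and $Y_i$ from its snapshot. If the snapshot has diameter greater than $3/4$ and $|G_i|\ge2\kappa Y_i$, it moves a distance $h$ in direction $-G_i$. Otherwise it stays.
\end{protocol}

An actual move follows a straight line within $45^\circ$ of the intended direction. Its length lies between $\min\{\delta,h\}$ and $h$.

By Remark~\ref{rem:local}, $G_i$ and $Y_i$ are $L$-Lipschitz. So their computed values are within $\kappa/10$ of the true ones. Since $Y_i\ge1$, this has two consequences for the true values at the time of the \textsc{Look}. First, the friction test succeeds whenever $|G_i|\ge3\kappa Y_i$. Second, the unit direction $d$ of every actual move satisfies
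\begin{equation}\label{eq:friction}
\langle d,G_i\rangle\le-\sqrt2\,\kappa\bigl(Y_i-\tfrac\kappa{10}\bigr)+\tfrac\kappa{10}\le-\kappa Y_i .
\end{equation}

\subsection{A Family of Potentials}\label{ssec:potentials}

For $\ell\in\{1,\dots,R^3\}$, let $\omega_\ell(y)=e^{-|\beta\ln y-\ell|}$ for $y>0$ and $\omega_\ell(0)=0$. Define
\[
\Phi_\ell(\z)=\beta\sum_a\int_0^{g_a(\z)}\omega_\ell(y(s))\,y(s)\,ds,
\qquad\text{so that}\qquad
\nabla_i\Phi_\ell=\beta\sum_{a\ni i}\omega_\ell(y_a)\,y_a\nabla_ig_a .
\]
The map $y\mapsto\omega_\ell(y)y$ is $2$-Lipschitz. By Remark~\ref{rem:local}, $\nabla\Phi_\ell$ is therefore bounded by $L$ and $L$-Lipschitz. The weight $\omega_\ell$ varies so slowly that it is nearly constant on the forces that matter to any one robot.

\begin{lemma}\label{lem:all}
If a unit vector $d$ satisfies $\langle d,G_i\rangle\le-\kappa Y_i$, then $\langle d,\nabla_i\Phi_\ell\rangle\le-c$ for every $\ell$.
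\end{lemma}
\begin{proof}
Let $y^*=\max_{a\ni i}y_a$ and $\omega^*=\omega_\ell(y^*)$. From $\kappa\le|G_i|\le R^3By^*$ we get $2\beta\le y^*\le1/\sigma$. Hence $-1\le\beta\ln y^*\le R^3$, and so $\omega^*\ge e^{-R^3-1}$.

Consider a probe $a\ni i$ with $y_a=ry^*$ and $0<r\le1$. Then $r^\beta\le\omega_\ell(y_a)/\omega^*\le r^{-\beta}$. Using $1-r^\beta\le r^{-\beta}-1$ and $r^{1-\beta}\le(1-\beta)r+\beta$, we find
\[
\Bigl|\frac{\omega_\ell(y_a)}{\omega^*}-1\Bigr|\,y_a\le(r^{1-\beta}-r)\,y^*\le\beta y^* .
\]
Summing over the probes gives
\[
\Bigl|\frac{\nabla_i\Phi_\ell}{\beta\omega^*}-G_i\Bigr|\le R^3B\beta y^*=\frac{\kappa y^*}2\le\frac{\kappa Y_i}2 .
\]
Therefore $\langle d,\nabla_i\Phi_\ell\rangle\le-\beta\omega^*\kappa Y_i/2\le-c$.
\end{proof}

This lemma concerns the time of the \textsc{Look}, while the move may take place much later. The next lemma shows that the delay is harmless. Let $\z(t)$ be the configuration at time $t$, and let $D(s,t)$ be the total distance travelled by all robots during $[s,t]$.

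\begin{lemma}\label{lem:stale}
For all $\ell$ and $s\le t$ we have $\Phi_\ell(\z(t))\le\Phi_\ell(\z(s))-\frac c2D(s,t)+c$.
\end{lemma}
\begin{proof}
The change of $\Phi_\ell$ is the sum, over all moves, of the integral of $\langle\nabla_i\Phi_\ell,dz_i\rangle$ along the part of the move that lies in $[s,t]$. Consider such a part, of length $x\le h$.

Suppose that its \textsc{Look} took place at a time $s'\ge s$, and let $t'\le t$ be the time at which the part ends. During $[s',t']$ the gradient stays within $L\,D(s',t')$ of its value at time $s'$. By~\eqref{eq:friction} and Lemma~\ref{lem:all}, the integral is at most $-cx+hL\,D(s',t')$. The intervals $[s',t']$ of one robot do not overlap. So the terms $hL\,D(s',t')$ of all robots sum to at most $NhL\,D(s,t)$.

Each robot has at most one part whose \textsc{Look} precedes $s$. Its integral is at most $Lx\le-cx+2Lh$. In total, $\Phi_\ell$ changes by at most $(-c+NhL)D(s,t)+2NLh$, and $NhL=c/2$.
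\end{proof}

\subsection{No Probe Escapes}\label{ssec:noescape}

The \emph{level} of a probe is $X_a=-\beta\ln\max\{1-g_a,\sigma\}\in[0,R^3]$. The function $U(x)=\int_{-\infty}^xe^{-|s|}\,ds$ increases from $0$ to $2$. Hence
\[
C_\ell=\sum_aU(X_a-\ell)\in(0,2K)
\]
is twice a smoothed count of the probes above level $\ell$. We write $C_\ell(t)$ for its value at $\z(t)$.

\begin{lemma}\label{lem:noescape}
If $g_a\le1/2$ at some time, then $g_a<1-\sigma$ at all later times.
\end{lemma}
\begin{proof}
We first compare $C_\ell$ with $\Phi_\ell$. For a probe $b$, substitute $x=\beta\ln y(s)$ on $[0,1-\sigma]$, where $dx=\beta y(s)\,ds$. This range of integration contributes $\int_0^{X_b}e^{-|x-\ell|}dx=U(X_b-\ell)-e^{-\ell}$ to $\Phi_\ell$. The remaining range contributes between $0$ and $\beta\int_{1-\sigma}^1y(s)\,ds=\beta/2$. Thus $0\le\Phi_\ell+Ke^{-\ell}-C_\ell\le K\beta/2$, and Lemma~\ref{lem:stale} gives
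\begin{equation}\label{eq:count}
C_\ell(t)\le C_\ell(s)+c+K\beta/2\le C_\ell(s)+\tfrac18\qquad\text{for all }s\le t .
\end{equation}

Suppose that $g_a$ rises from at most $1/2$ to $1-\sigma$. Then $X_a$ rises from at most $\beta\ln2<1$ to $R^3$. By continuity there are times $t_1<t_2<\dots<t_{R^3}$ with $X_a=\ell$ at time $t_\ell$. At time $t_\ell$, probe $a$ contributes $U(0)=1$ to $C_\ell$ and $U(-1)=1/e$ to $C_{\ell+1}$. No other probe contributes more to $C_{\ell+1}$ than to $C_\ell$. With~\eqref{eq:count} we obtain
\[
C_{\ell+1}(t_{\ell+1})\le C_{\ell+1}(t_\ell)+\tfrac18\le C_\ell(t_\ell)-\bigl(1-\tfrac1e\bigr)+\tfrac18\le C_\ell(t_\ell)-\tfrac12 .
\]
Hence $C_{R^3}(t_{R^3})<2K-(R^3-1)/2<0$, a contradiction.
\end{proof}

\subsection{Progress and Termination}\label{ssec:progress}

\begin{proof}[Proof of Theorem~\ref{thm:async}]
If $\diam\z^0\le1/2$, no robot ever moves. So assume $\diam\z^0>1/2$.

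\textbf{The swarm stays intact.}
The pair probe of a skeleton edge starts with a value below $1/2$. By Lemma~\ref{lem:noescape} it stays below $1-\sigma$, so the edge stays shorter than $1+3/R$. No robot decides to move while the diameter is at most $1/2+3h$, because $1/2+3h+2\eta\le3/4$. If the diameter ever equals $1/2$, the moves already decided change it by at most $2h$, and so no further move is decided. Thus the diameter is always at least $1/2-2h\ge1/4$.

\textbf{The shape is preserved.}
By Lemma~\ref{lem:noescape} there are no escapes. Theorem~\ref{thm:condition} shows that every $\z(t)$ is an $\eps$-copy of $\z^0$.

\textbf{The swarm comes to rest.}
Since $0\le\Phi_1\le3K$, Lemma~\ref{lem:stale} bounds the total distance travelled by $6K/c+2$. Every move has length at least $\min\{\delta,h\}$. So there are at most $\exp(R^{O(1)})/\min\{\delta,1\}$ moves.

\textbf{It rests in a near-gathering.}
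Suppose that the final configuration $\z$ has diameter greater than $1$. Put $Z=\sum_ag_ay_a$. Some skeleton edge has length at least $1/N$. Its pair probe has a value in $[1/(4N^2),1-\sigma)$ and hence force at least $1$. So $Z\ge1/(4N^2)$. Every probe satisfies $y_a\le2$ (if $g_a\le1/2$) or $y_a\le2g_ay_a$ (otherwise). For every robot $i$ this gives
\[
Y_i\le1+2K+2Z\le12N^3+2Z\le50N^5Z .
\]
By Lemma~\ref{lem:probes}(d), $\sum_i\langle z_i-z_1,G_i\rangle\ge2Z$. As $|z_i-z_1|\le2N$, some robot $i$ has
\[
|G_i|\ge Z/N^2\ge Y_i/(50N^7)\ge3\kappa Y_i .
\]
By Lemma~\ref{lem:view}, its snapshot has diameter greater than $1-2\eta>3/4$. So it moves at its next activation, a contradiction.
\end{proof}

\section{Conclusion \& Discussion}\label{sec:conclusion}

Given a bound on their number and a viewing range above $2$, oblivious robots can carry an arbitrarily accurate picture of any connected initial configuration into a near-gathering. Every property that is invariant under similarities and stable under displacements by $\eps$ can then be read from a single snapshot. Asymmetry is one such property. Several questions remain.

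\textbf{Can we drop the bound $N$?}
The funnels must be fine enough that local errors do not add up along a chain of $n$ robots. By Proposition~\ref{prop:limits}(b), no fixed sensing tolerance works for all $n$. For error-free robots, we do not know whether one protocol can produce $\eps$-copies for all swarm sizes.

\textbf{Is a viewing range above $2$ necessary?}
We need it because the two outer robots of a triple probe must see each other. With a smaller range, only the middle robot may see the angle, and our descent arguments no longer apply.

\textbf{How efficient can shape preservation be?}
The polynomials in Theorem~\ref{thm:sync} have very large degree, which we did not try to reduce. The bounds in Theorem~\ref{thm:async} are exponential because the forces must span more than $4K$ levels. It is open whether polynomial bounds are possible under unbounded asynchrony. Note also that, in the presence of errors, Theorem~\ref{thm:sync} covers the execution up to round $T$ and provides no stopping rule.

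\textbf{Can the swarm expand again?}
Corollary~\ref{cor:pattern} forms a small copy of the pattern. Funnels that widen with growing size might let the robots enlarge it, which would give a robust counterpart of~\cite{HHK}. The obstacle is that parts of an initial configuration may look as if the expansion had already begun.

\appendix

\section{Proof of Theorem~\ref{thm:condition}}\label{app:condition}

Let $T'\le T$ be maximal such that all main edges have length at least $R^{-2}$ throughout $[0,T']$. We prove the claim for $t\le T'$ and then show that $T'=T$.

\textbf{Adjacent edges.}
Let $u$ be a main edge and $v$ another skeleton edge with a common endpoint. Regard both as vectors pointing away from that endpoint. As the path is intact, the three probes of this triple have the values $R^4(|u|^2+|v|^2)\sin^2(\pi R^{14}\theta_m)$. During $[0,T']$, such a value is $0$ when $R^{14}\theta_m\in\Z$ and at least $1$ when $R^{14}\theta_m\in\Z+\frac12$. If $R^{14}\theta_m$ changed by $R^3+2$ or more, there would be $R^3+1$ disjoint escapes. Hence
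\[
|\theta_m(t)-\theta_m(0)|\le\xi:=2R^{-11}\qquad(m=1,2,3).
\]
Initially $1+\theta_1=2|u|^2/(|u|^2+|v|^2)\ge0.98R^{-2}$. So $1+\theta_1\ge R^{-2}/2$ throughout $[0,T']$. By~\eqref{eq:theta}, the ratio $q=v/u$ satisfies
\begin{equation}\label{eq:ratio}
|q(t)-q(0)|\le\sqrt2\,\xi\cdot2R^2+\xi\cdot4R^4\le R^{-6}.
\end{equation}

\textbf{All edges.}
For a main edge $e$ let $s_e=e(t)/e(0)\in\C\setminus\{0\}$, which does not depend on the orientation of $e$. If $u$ and $v$ are adjacent main edges, then $s_v/s_u=q(t)/q(0)$ and $|q(0)|\ge1/(2R)$. So~\eqref{eq:ratio} gives $|s_v/s_u-1|\le2R^{-5}$. Let $\alpha$ be the value $s_e$ of one fixed main edge. Since the main edges form a tree, every main edge $e$ satisfies
\[
|s_e/\alpha-1|\le(1+2R^{-5})^N-1\le4NR^{-5}\le R^{-4}/25 .
\]
Therefore $|e(t)/\alpha-e(0)|\le R^{-4}$. Any other skeleton edge $v$ is adjacent to a main edge $u$, and
\[
\Bigl|\frac{v(t)}\alpha-v(0)\Bigr|=\Bigl|\bigl(q(t)-q(0)\bigr)\frac{u(t)}\alpha+v(0)\Bigl(\frac{s_u}\alpha-1\Bigr)\Bigr|\le2R^{-6}+R^{-5}\le R^{-4}.
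\]
Summing along the skeleton path from robot $1$ to robot $i$ gives
\[
\Bigl|\frac{z_i(t)-z_1(t)}\alpha-(z_i^0-z_1^0)\Bigr|\le NR^{-4}\le R^{-3}.
\]
So $\z(t)$ is an $R^{-3}$-copy of $\z^0$, with $p=z_1(t)-\alpha z_1^0$.

\textbf{Main edges stay long.}
We have $1/4\le\diam\z(t)\le|\alpha|(N-1+2R^{-3})$, and hence $|\alpha|\ge1/(4N)\ge25/R$. Every main edge thus has length at least $|\alpha|/(2R)>R^{-2}$ at time $t$. This strict inequality holds in particular at $t=T'$, so $T'=T$ by continuity.\qed

\section{Proof of Corollary~\ref{cor:pattern}}\label{app:pattern}

A robot runs Protocol~2 with $N=n$ unless it sees all $n$ robots and their diameter is less than $2$. This exception holds for all robots or for none. By Theorem~\ref{thm:async} it holds in some round. In the first such round the configuration is an $\eps$-copy of an $\eps$-asymmetric one, so it is asymmetric. It therefore lies in the open set $\Omega=\{\mu>0\}$, where
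\[
\mu(\z)=\min\Bigl\{2-\diam\z,\ \min_{\tau\ne\mathrm{id}}\max_{i,j}\bigl||z_i-z_j|-|z_{\tau(i)}-z_{\tau(j)}|\bigr|\Bigr\}.
\]
It remains to form $P$ with a global view. That problem is well studied~\cite{CDN}. Since we must also keep the diameter below $2$, we give a direct argument, which makes no attempt at efficiency. Below, congruence allows relabeling.

\textbf{$\Omega$ is connected.}
A configuration that is not asymmetric has two coinciding robots, a nontrivial rotational symmetry or a reflection symmetry. The first two cases lie in finitely many proper complex subspaces of $\C^n$. The third case is described by $n+2\le2n-2$ real parameters: two for the axis and one per robot. So $\Omega$ arises from the convex open set $\{\diam<2\}$ by removing a closed semialgebraic set of codimension at least $2$, and is connected. As it is also open, any two of its points are joined within $\Omega$ by finitely many straight moves of single robots.

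\textbf{The last move.}
Let $P_0=(p_1,\dots,p_n)$ be a similar copy of $P$ of diameter $1$. Consider the points $x$ for which some $\tau\ne\mathrm{id}$ preserves the distances of $(x,p_2,\dots,p_n)$. If $\tau(1)=1$, then $x$ lies on the bisector of two points $p_j\ne p_{\tau(j)}$. Otherwise, choose $j\notin\{1,\tau^{-1}(1)\}$. Then $x$ lies on the circle $|x-p_j|=|p_{\tau(1)}-p_{\tau(j)}|$. So these points lie on finitely many lines and circles. Moving $p_1$ along a suitable short segment therefore gives configurations $P_s$, $s\in[0,1]$, with $P_s\in\Omega$ for all $s>0$.

\textbf{The protocol.}
If $\z$ is congruent to $P_0$, nobody moves. Otherwise, if $\z$ is congruent to some $P_s$, take the least such $s$. The displaced robot is unique by asymmetry, and it heads for its place in $P_0$. It arrives after finitely many activations.

For any other $\z\in\Omega$, a \emph{plan} is a finite sequence of straight single-robot moves within $\Omega$ that leads to a configuration congruent to $P_1$. Let $k$ be the least positive integer for which some plan keeps $\mu\ge1/k$ throughout. Let $m$ be the least number of moves of such a plan. Among these plans with $m$ moves, let $x$ be the least length of the first move, which exists by compactness. Call the plans attaining $(k,m,x)$ \emph{optimal}.

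As $\z$ is asymmetric, exactly one labeling of the robots has the lexicographically least distance matrix, so all robots agree on it. Among the robots that begin an optimal plan, the one with the least label performs the first move of such a plan. It picks the lexicographically least target in its own coordinates. All other robots stay.

Wherever this robot is stopped, the rest of its plan is again a plan. So each of its activations leads to one of the first two cases, or decreases $(k,m)$ lexicographically, or keeps $(k,m)$ and decreases $x$ by at least $\delta$. Hence $P_0$ is formed after finitely many rounds.\qed

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\textbf{(a)}
Place the robots on a line with unit gaps and give them equally oriented coordinate systems. Two adjacent robots in the middle have the same view and make the same move, so their distance remains $1$. If the next configuration is a $0$-copy, it is therefore again a line with unit gaps. By induction the swarm never contracts.

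\textbf{(b)}
Start from a regular $n$-gon with unit sides. Its circumradius is $r\ge n/(2\pi)$. Every robot visible to robot $i$ lies within $V^2/(2r)\le\pi V^2/n$ of the tangent to the circumcircle at $z_i$. The adversary shows each robot the projections of its neighbors onto its tangent. This snapshot is invariant under a half-turn, so turning the robot's coordinate system by $180^\circ$ reverses its move. The adversary aligns all coordinate systems with the tangents in the same way, choosing the orientation for which the moves have no inward component. The result is a regular $n$-gon of circumradius at least $r$, and the argument repeats.

\textbf{(c)}
As in~\cite{YY}, the adversary uses non-rigid moves to defeat the protocol. The collinear configuration with gaps $\frac12,\dots,\frac12,\frac14$ is connected, asymmetric and not similar to $P$. So some robot $i$ moves in it, for some coordinate system. Let $d$ be the unit direction of this move.

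Take a block of $n/2$ consecutive robots that contains the view of $i$ and extends more than $V+1$ beyond $i$ on one side. On that side, after a gap of $1/2$, append the image of the block under a half-turn. In the resulting symmetric configuration, $i$ has the same view as before, and its twin $i'$ is more than $V+1$ away.

Now displace $i'$ by $-\delta d$, where $\delta>0$ is small. The swarm stays connected, and the view of $i$ does not change. For small $\delta$, the only nontrivial permutation that could preserve all distances is the reversal of the line. The corresponding isometry would reverse the line through the undisplaced robots. It would thus map $i$ to the old position of $i'$, which is a contradiction. So the configuration is asymmetric.

The adversary activates only $i$ and stops it after distance $\delta$. This restores the half-turn symmetry. From then on it gives twins opposite coordinate systems and activates and stops them together. The symmetry persists, and $P$ is never formed.\qed

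\end{document}
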